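# How often does the cross-validated log likelihood select the wrong spectral density matrix structure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exponential rate at which the cross-validated log likelihood (CVLL) criterion selects a wrong partial correlation graph. The series is stationary Gaussian of fixed dimension, with a positive definite, twice continuously differentiable spectral density matrix. The weight function is positive and Lipschitz, and the bandwidth $m\asymp n^\beta$, $0<\beta<4/5$, is deterministic. Suppose the true graph is neither empty nor complete. For $\beta>1/2$ the exponent is an explicit multiple of $n/m$ that depends only on the weight function. For $\beta<1/2$ it is an explicit multiple of $m\log n$ that depends on whether the graph is a disjoint union of cliques. For such graphs, underfitting replaces overfitting as the dominant error when $\beta<1/3$. The largest exponent in this range has order $\sqrt n$ and occurs at $\beta=1/2$, whereas an AIC-type criterion has exponent at least of order $n/m$ throughout.

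*Keywords:* cross-validation; error exponent; graphical model; large deviations; periodogram; Whittle measure

## 1. Introduction

Let $X_1,\dots,X_n$ be observations of an $r$-variate stationary time series with spectral density matrix (sdm) $f(\lambda)$. Independence of subseries, time reversibility and conditional independence are all restrictions on $f(\lambda)$ at each frequency. Matsuda, Yajima and Tong (2006), hereafter MYT, proposed choosing among such restrictions by the cross-validated log likelihood (CVLL), computed from averages of $m$ neighbouring periodogram matrices. For graphical models they proved consistency when $m$ has order $n^\beta$ with $1/2<\beta<3/4$.

The purpose of this paper is to find how small the probability of a wrong selection is, and which bandwidth makes it smallest. A superfluous edge increases the CVLL by an amount of order $n/m$, and a missing edge by an amount of order $n$. This suggests probabilities $e^{-cn/m}$ for overfitting and $e^{-cn}$ for underfitting, so that less smoothing would always be safer.

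Under the assumptions of Section 3, which require a Gaussian series, a smooth positive definite sdm and $0<\beta<4/5$, the first guess is right only for $\beta\ge1/2$, and the second is always wrong. A single nearly singular leave-one-out estimate can outweigh all the other frequencies, and this happens with probability $e^{-O(m\log n)}$. We obtain both exponents with their constants, except for the overfitting constant at $\beta=1/2$, where we obtain the order. We also show that an explicit penalty removes the effect. Thus for $\beta<1/2$ the familiar equivalence of cross-validation and AIC (Stone 1977) does not extend to error exponents.

The closest earlier results are the consistency theorem of MYT and the central limit theorems of Eichler (2008) and Yajima and Matsuda (2009) for related test statistics. These do not give rates for rare events. The CVLL has otherwise been studied mainly as a bandwidth selector; see Beltrão and Bloomfield (1987), Robinson (1991) and Hsieh and Hurvich (2026). Error exponents are known for parametric order selection by penalized likelihood (Boucheron and Gassiat 2006; Chambaz 2006). For independent data, Lyu *et al.* (2024) showed that graph selection tuned by cross-validation is inconsistent. The sensitivity of likelihood cross-validation to isolated observations is known from density estimation (Hall 1987). Competition between collective deviations and one large summand is classical for sums of heavy-tailed variables (Nagaev 1969).

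Our proofs use a comparison that may be useful elsewhere. Every event determined by the periodogram has the same probability as under exact independence of the ordinates, up to a constant factor and an error $O(e^{-cn})$. For such events this sharpens the contiguity theorems of Choudhuri *et al.* (2004) and Meier *et al.* (2020).

Section 2 defines the criterion. Section 3 treats two nested models, and Section 4 treats graph selection. Section 5 contains concluding remarks. Lemmas and proofs of the theorems are in Sections 6 and 7.

## 2. The CVLL criterion

Put $n'=[n/2]$, $\lambda_k=2\pi k/n$ and

$$x_k=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-i\lambda_kt},\qquad I_k=x_kx_k^*,\qquad k\in\mathbb Z .$$

Let $m$ be even. Let $w_k$ be proportional to $u(k/m)$ for $0<|k|\le m/2$ and zero otherwise, with $\sum w_k=1$. The leave-one-out estimate of $f_j:=f(\lambda_j)$ is $S_j=\sum_kw_kI_{j+k}$.

Let $\mathcal H$ be the real vector space of Hermitian $r\times r$ matrices, with inner product $\langle y,z\rangle=\operatorname{tr}(yz)$ and norm $|\cdot|$. We write $1$ for an identity matrix, and set

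$$\ell(g,y)=\log\det g+\operatorname{tr}(yg^{-1}).$$

**Definition 1** *Linear inverse model.* Let $\mathcal L$ be a subspace of $\mathcal H$ that contains a positive definite matrix. The model $\mathcal L$ is correct if $f(\lambda)^{-1}\in\mathcal L$ for all $\lambda$. For $y>0$, let $G(y)$ minimize $\ell(g,y)$ over $g>0$ with $g^{-1}\in\mathcal L$. Define

$$\mathrm{CVLL}(\mathcal L)=\sum_{j=1}^{n'}\ell\big(G(S_j),I_j\big).$$

This is the criterion of MYT, and the definition covers their Examples 1, 2, 4 and 5. The space $\mathcal H$ imposes no constraint, block diagonal matrices give independent subseries, and real symmetric matrices give time reversibility.

A graph on $\{1,\dots,r\}$ with edge set $E$ corresponds to the matrices whose off-diagonal entries vanish outside $E$. This space has dimension $r+2|E|$, and we write $G_E$ and $\mathrm{CVLL}(E)$. The true graph $E_0$ consists of the pairs $\{a,b\}$ for which $(f^{-1})_{ab}\not\equiv0$ (Dahlhaus 2000).

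**Definition 2** *Overfitting and underfitting.* Let $O_n$ be the event that $\mathrm{CVLL}(E)\le\mathrm{CVLL}(E_0)$ for some $E\supsetneq E_0$. Let $U_n$ be the event that this inequality holds for some $E\not\supseteq E_0$.

All results below remain true if strict inequality is used in comparing the CVLLs, so the treatment of ties is immaterial.

## 3. Asymptotic error probability for nested models

The dimension $r\ge2$ and the sdm are fixed. We make the following assumptions.

**Assumption 1.** $\{X_t\}$ is a real, zero-mean, stationary Gaussian process.

**Assumption 2.** The $2\pi$-periodic function $f$ is positive definite and twice continuously differentiable.

**Assumption 3.** The function $u$ is even, positive and Lipschitz on $[-1/2,1/2]$, with $\int u=1$.

**Assumption 4.** The bandwidth is deterministic, and $m/n^\beta$ is bounded away from $0$ and $\infty$ for some $\beta\in(0,4/5)$.

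Compared with MYT, the range of $\beta$ is wider, and $u$ is Lipschitz rather than merely continuous. Put $C_u=\int u^2$ and $\hat u(x)=\int u(t)\cos(2\pi xt)\,dt$, and define

$$J(u)=\frac14\max_{0\le\theta<1}\int_{-\infty}^\infty\Big[2\theta\hat u(x)+\log\{1-2\theta\hat u(x)+\theta\hat u(x)^2\}\Big]dx .$$

**Theorem 1.** *Under Assumptions 1–4 with $\beta>1/2$, let $\mathcal L_0\subsetneq\mathcal L_1$ be correct models, and put $\Delta=\dim\mathcal L_1-\dim\mathcal L_0$. Then $0<J(u)<\infty$ and*

$$-\log P\{\mathrm{CVLL}(\mathcal L_1)\le \mathrm{CVLL}(\mathcal L_0)\}\sim\Delta\,J(u)\,\frac nm .$$

The proof is in Section 7. The exponent does not depend on $f$, and it depends on the models only through their dimensions.

**Example 1** *Comparison with no constraint.* Remark 2 of MYT tests a model by comparing its CVLL with that of $\mathcal H$. Theorem 1 gives the exponential rate of the size of this test. For time reversibility, $\Delta=r(r-1)/2$. For independent subseries of dimensions $r_1,\dots,r_s$, $\Delta=r^2-\sum r_i^2$. For uniform weights, numerical evaluation gives $J(u)\approx0.059$.

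## 4. Application to graphical models

Set $\kappa=2$ if $E_0$ is a disjoint union of cliques, with single vertices allowed. Otherwise set $\kappa=1$. Equivalently, $\kappa=1$ if and only if two non-adjacent vertices have a common neighbour. Set $\tau_n=1/2$ for even $n$ and $\tau_n=3/4$ for odd $n$.

**Theorem 2.** *Under Assumptions 1–4, suppose that $E_0$ is not complete.*

1. *If $\beta>1/2$, then $-\log P(O_n)\sim2J(u)\,n/m$.*
2. *If $\beta=1/2$, then $-\log P(O_n)\asymp\sqrt n$.*
3. *If $\beta<1/2$, then $-\log P(O_n)\sim\kappa(1-2\beta)\,\tau_n\,m\log n$.*

**Theorem 3.** *Under Assumptions 1–4, if $E_0$ is not empty, then*

$$-\log P(U_n)\sim(1-\beta)\,\tau_n\,m\log n .$$

Let $\hat E$ minimize the CVLL over all graphs. The event $\{\hat E\ne E_0\}$ is contained in $O_n\cup U_n$ and contains the strict versions of both events. Comparing exponents gives the following.

**Corollary 1.** *Under Assumptions 1–4, suppose that $E_0$ is neither empty nor complete. Then $-\log P(\hat E\ne E_0)$ behaves as in the table. Conditionally on $\hat E\ne E_0$, the event in the last column has probability tending to one.*

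| Bandwidth and graph | $-\log P(\hat E\ne E_0)$ | Type of error |
|---|---|---|
| $1/2<\beta<4/5$ | $\sim2J(u)\,n/m$ | $\hat E\supsetneq E_0$ |
| $\beta=1/2$ | $\asymp\sqrt n$ | $\hat E\supsetneq E_0$ |
| $\beta<1/2$, $\kappa=1$ | $\sim(1-2\beta)\tau_nm\log n$ | $\hat E\supsetneq E_0$ |
| $1/3<\beta<1/2$, $\kappa=2$ | $\sim2(1-2\beta)\tau_nm\log n$ | $\hat E\supsetneq E_0$ |
| $\beta<1/3$, $\kappa=2$ | $\sim(1-\beta)\tau_nm\log n$ | $\hat E\not\supseteq E_0$ |

*When $\beta=1/3$ and $\kappa=2$, the last two expressions coincide and give the exponent.*

Among the bandwidths of Assumption 4, those of order $\sqrt n$ therefore give the fastest decay.

**Example 2** *The simulation models of MYT.* Take $x\neq0$ in their models (20) and (21). The graph of (20) is one edge and an isolated vertex, so $\kappa=2$ and both transitions occur. In the graph of (21), vertices 2 and 5 are non-adjacent and share the neighbour 1. Hence $\kappa=1$, and overfitting always dominates.

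**Remark 1.** The factor $\tau_n$ is a boundary effect. Since $I_{-k}=\bar I_k$, windows near $0$ and $\pi$ contain fewer than $m$ independent ordinates. Among the windows of $S_j$ that do not contain $\bar I_j$, the smallest such number is $\tau_nm+O(1)$. The factor $\kappa$ is the number of directions in which $S_j$ must degenerate to give a larger graph a large advantage.

The limit $e^{-C\sqrt n}$ is a feature of the CVLL, and not of the selection problem. Consider the AIC-type criterion

$$\mathrm{PL}(E)=\sum_{j=1}^{n'}\log\det G_E(S_j)+C_u|E|\,\frac nm .$$

Penalties of this kind were used by Bach and Jordan (2004). By Lemmas 2 and 4 below, for $E\supset E_0$ both $\mathrm{PL}(E)-\mathrm{PL}(E_0)$ and $\mathrm{CVLL}(E)-\mathrm{CVLL}(E_0)$ equal $\{C_u|E\setminus E_0|/2+o_p(1)\}\,n/m$. Their error probabilities are nevertheless very different when $\beta<1/2$.

**Theorem 4.** *Under Assumptions 1–4, let $\tilde E$ minimize $\mathrm{PL}$. There is $c>0$ such that $P(\tilde E\ne E_0)\le e^{-cn/m}$ for all large $n$.*

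## 5. Concluding remarks

The lower limit $\beta=1/2$ in the assumptions of MYT marks a real change in the criterion. Above it, the error exponent is that of a Gaussian quadratic form in all the frequencies. Below it, the exponent is attained by altering a single window.

Our results are on the logarithmic scale, and they should not be read as numerical approximations for moderate $n$. We have not determined the overfitting constant at $\beta=1/2$. Nor do we treat $\beta\ge4/5$, data-driven bandwidths, non-Gaussian series or the separable model of MYT.

## 6. Lemmas

Assumptions 1–4 hold throughout, $n$ is large, and $N=n/m$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the order $p$ of a moment. We write $\|Y\|_p$ for the $L^p$ norm of $|Y|$, and $s_1(y)\le s_2(y)\le\cdots$ for the eigenvalues of $y$.

We use two published inequalities. Suppose that $Y_k$ are independent and centred in a fixed Euclidean space, and that $\|Y_k\|_p\le a_kp^s$ for all $p\ge1$, where $s=1$ or $2$. Then

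$$\Big\|\sum Y_k\Big\|_p\le C\Big\{\sqrt p\,\Big(\sum a_k^2\Big)^{1/2}+p^s\max a_k\Big\}\tag{1}$$

(Kuchibhotla and Chakrabortty 2022, Theorem 3.1). The case $s=1$ is Bernstein's inequality. The second is decoupling: for independent $Y_k$ and an independent copy $(Y_k')$,

$$\Big\|\sum_{j\ne k}h_{jk}(Y_j,Y_k)\Big\|_p\le C\Big\|\sum_{j\ne k}h_{jk}(Y_j,Y'_k)\Big\|_p$$

(de la Peña and Giné 1999, Theorem 3.1.1).

The first lemma collects standard facts on covariance selection (Dempster 1972).

**Lemma 1.** *(i) $G$ is smooth, and $G(y)$ is the unique $g>0$ with $g^{-1}\in\mathcal L$ and $g-y\perp\mathcal L$.*

*(ii) $\operatorname{tr}\{yG(y)^{-1}\}=r$ and $G(y)^{-1}\le ry^{-1}$. If $\mathcal L_0\subset\mathcal L_1$, then $\det y\le\det G_1(y)\le\det G_0(y)$.*

*(iii) Let $g>0$ with $g^{-1}\in\mathcal L$, and let $P_g$ be the orthogonal projection onto $g^{1/2}\mathcal Lg^{1/2}$. Define $\delta$ by $G(g^{1/2}(1+\eta)g^{1/2})=g^{1/2}(1+\delta)g^{1/2}$. Then $\delta=P_g\eta+O(|\eta|^2)$.*

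*Proof.* The function $K\mapsto\operatorname{tr}(Ky)-\log\det K$ on $\{K\in\mathcal L:K>0\}$ has compact sublevel sets and a positive definite Hessian. Its stationarity equation and the implicit function theorem give (i).

Pairing $G(y)-y$ with $G(y)^{-1}$ gives the trace identity, and hence $y^{1/2}G(y)^{-1}y^{1/2}\le r$. The minimum value is $\log\det G(y)+r$, which decreases as $\mathcal L$ grows. This proves (ii).

In (iii), both $1$ and $(1+\delta)^{-1}$ lie in the range of $P_g$, so $\delta-P_g\delta=O(|\delta|^2)$. By (i), $P_g\delta=P_g\eta$ and $\delta=O(|\eta|)$. ∎

In particular, $G_E(y)$ agrees with $y$ on the diagonal and on $E$, and $\det y\le\det G_E(y)\le\prod_a y_{aa}$. Also $G_E(\Phi y\Phi)=\Phi G_E(y)\Phi$ for positive diagonal $\Phi$.

Let $Q$ be the Whittle measure. Under $Q$, the vectors $x_0,\dots,x_{n'}$ are independent, centred and Gaussian with $\mathbb Ex_kx_k^*=f_k$. They are real for $k\in\{0,n/2\}$ and circular complex otherwise.

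**Lemma 2.** *For every event $\mathcal A$ determined by $I_0,\dots,I_{n'}$,*

$$P(\mathcal A)\le CQ(\mathcal A)+Ce^{-cn},\qquad Q(\mathcal A)\le CP(\mathcal A)+Ce^{-cn},$$

*where $c$ and $C$ depend only on $f$.*

*Proof.* Stack the observations into $X\in\mathbb R^{nr}$, and let $\Gamma$ be the autocovariance function. The covariance matrices $\Sigma_P$ and $\Sigma_Q$ of $X$ have blocks $\Gamma(s-t)$ and $\sum_l\Gamma(s-t+ln)$. Their eigenvalues lie in $[c,C]$.

Assumption 2 and Parseval's identity give $\sum h^4|\Gamma(h)|^2<\infty$, and hence $\sum|h||\Gamma(h)|<\infty$. The matrix $\Gamma(h)$ occurs in $\min(|h|,n)$ blocks of $\Xi:=\Sigma_Q-\Sigma_P$. So the diagonal matrix $\Upsilon$ of absolute row sums of $\Xi$ satisfies

$$-\Upsilon\le\Xi\le\Upsilon,\qquad\operatorname{tr}\Upsilon\le C .$$

By concavity of $\log\det$, the determinants of $\Sigma_P$, $\Sigma_Q$ and $\Sigma_Q+\Upsilon$ agree up to constant factors.

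Let $\Theta$ be the random orthogonal map of $\mathbb R^{nr}$ that multiplies $x_0,\dots,x_{n'}$ by independent uniform phases, or by random signs at the real ordinates. It commutes with $\Sigma_Q$, and it preserves $Q$ and all the $I_k$. Thus, with $\rho=dP/dQ$,

$$P(\mathcal A)=\mathbb E_Q[1_{\mathcal A}\bar\rho],\qquad\bar\rho(X):=\mathbb E_\Theta\,\rho(\Theta X).$$

Put $y=\Sigma_Q^{-1}X$ and $M=\mathbb E_\Theta[\Theta yy^T\Theta^T]-\Sigma_Q^{-1}$. The matrix $M$ is a function of the $I_k$. Averaging over $\Theta$ and averaging over cyclic shifts of time remove the same cross-frequency terms. So the $(s,t)$ block of $M+\Sigma_Q^{-1}$ is $n^{-1}\sum_hy_{s+h}y_{t+h}^T$, with indices taken modulo $n$.

Each entry of $M$ is therefore a quadratic form in $X$ with operator norm $O(1/n)$, minus a constant. Its mean is $0$ under $Q$ and $O(1/n)$ under $P$. Let $\Omega$ be the event that all entries of $M$ are at most $1/(2+2\operatorname{tr}\Upsilon)$ in modulus. Bernstein's inequality gives $P(\Omega^c)+Q(\Omega^c)\le Ce^{-cn}$. It remains to show that $c\le\bar\rho\le C$ on $\Omega$.

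Since $\Sigma_P\le\Sigma_Q+\Upsilon$, the density of $P$ is at most $C$ times the centred Gaussian density with covariance $\Sigma_Q+\Upsilon$. Hence, for a centred Gaussian vector $v$ with covariance $\Upsilon$,

$$\rho(X)\le C\,\mathbb E_v\exp(v^Ty-v^T\Sigma_Q^{-1}v/2).$$

Given $v$ and $y$, the variable $v^T\Theta y$ is a sum of independent terms, each a multiple of a random sign or of the cosine of a uniform angle. Each such term $Y$ satisfies $\mathbb Ee^Y\le e^{\operatorname{var}(Y)/2}$. With $M'=\Upsilon^{1/2}M\Upsilon^{1/2}$, it follows that

$$\bar\rho\le C\,\mathbb E_v\exp(v^TMv/2)=C\det(1-M')^{-1/2}.$$

On $\Omega$, the trace and the Frobenius norm of $M'$ are at most $1/2$. So $\bar\rho\le C$ there.

For the lower bound, use

$$\Sigma_P^{-1}-\Sigma_Q^{-1}=\Sigma_Q^{-1}(\Xi+\Xi\Sigma_P^{-1}\Xi)\Sigma_Q^{-1}.$$

We can write $\Xi=\Upsilon^{1/2}\Xi'\Upsilon^{1/2}$ with $\|\Xi'\|\le1$, so $\Xi^2\le C\Upsilon$. Hence $\log\rho(X)\ge-C-Cy^T\Upsilon y$. By Jensen's inequality, $\log\bar\rho\ge-C-C\operatorname{tr}\{\Upsilon(\Sigma_Q^{-1}+M)\}\ge-C$ on $\Omega$. ∎

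All exponents in Theorems 1–4 tend to infinity and are $o(n)$. It therefore suffices to prove the theorems under $Q$, and **from now on we work under $Q$**.

Put

$$\xi_k=f_k^{-1/2}I_kf_k^{-1/2}-1,\qquad\eta_j=f_j^{-1/2}S_jf_j^{-1/2}-1 .$$

The matrices $\xi_0,\dots,\xi_{n'}$ are independent and centred, with $\|\xi_k\|_p\le Cp$. For $0<k<n/2$, the covariance operator of $\xi_k$ on $\mathcal H$ is the identity. Since $w$ is symmetric,

$$\eta_j=b_j+\sum_{k=0}^{n'}A_{jk}\xi_k,\qquad|b_j|\le Cm^2/n^2\le Cn^{-c}m^{-1/2},\tag{2}$$

where $b_j$ is deterministic. For $0<k<n/2$,

$$A_{jk}\xi=f_j^{-1/2}\{w_{k-j}\,y+(w_{-k-j}+w_{n-k-j})\,\bar y\}f_j^{-1/2},\qquad y=f_k^{1/2}\xi f_k^{1/2}.\tag{3}$$

For $k\in\{0,n/2\}$ only the first term is present. Thus $\|A_{jk}\|\le C/m$, and $A_{jk}=0$ for $|j-k|>m/2$. For $m/2<j<n/2-m/2$ we have $A_{jk}=w_{k-j}\{\mathrm{Id}+O(m/n)\}$. The index $j=0$ does not enter the criterion, so we set $b_0$, $A_{0k}$ and all summands of the criteria with $j=0$ equal to zero.

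Partition $\{0,\dots,n'\}$ into consecutive *blocks* with lengths between $m$ and $2m$. Group the blocks into five *families* according to their position modulo 5. Variables that depend only on the $x_k$ within distance $2m$ of their block are independent within each family. For a block $B$, put

$$\mu_B=\max_{j\in B}|\eta_j|,\qquad\sigma_B=\sum_{j\in B}(1+|\xi_j|).$$

**Lemma 3.** *(i) For $1\le p\le8m$, $\|\mu_B\|_p\le C\sqrt{p/m}$ and $\|\sigma_B\|_p\le Cm$.*

*(ii) Let $\log m\le L\le m$. For $j\in B$ and $k$ within $2m$ of $B$, let $M_{jk}$ be deterministic operators on $\mathcal H$ with $\|M_{jk}\|\le C/m$. Suppose that $\sum_k\|M_{jk}\|^2\le CL/m^2$ for all but at most two $j$. Then $Y=\sum_{j,k}\langle M_{jk}\xi_k,\xi_j\rangle$ satisfies*

$$\|Y-\mathbb EY\|_p\le Cp\sqrt{L/m},\qquad1\le p\le L.$$

*(iii) Let $R_1,\dots,R_K$ be divided into five families, with independence within each. Let $p$ be an integer, and suppose that $\|R_i\|_k\le\epsilon k$ for $k=1,\dots,p$. Then $\|\sum|R_i|\|_p\le C\epsilon(K+p)$.*

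*Proof.* In (i) and (ii) we may take $p\ge2$.

(i) The sequence $w$ has total variation $O(1/m)$. Summation by parts bounds $\max_{j\in B}|S_j-\mathbb ES_j|$ by $C/m$ times the largest partial sum of $I_k-f_k$ over an interval of length at most $3m+1$. Cutting this interval at $0$ or $n/2$ gives at most two pieces, each with independent terms. Now apply Doob's inequality, (1) and (2). The bound for $\sigma_B$ follows from (1).

(ii) By (1) with $s=2$, the centred diagonal terms contribute at most $C(\sqrt{p/m}+p^2/m)$. The off-diagonal part of an exceptional row contributes at most $Cp\sqrt{p/m}$. Both are within the stated bound.

Decouple the remaining terms, and put $y_j=\sum_{k\ne j}M_{jk}\xi_k'$. By (1), $\|y_j\|_q\le C\sqrt{qL}/m$ for $q\le2L$. Conditionally on $\xi'$, (1) bounds the $L^p$ norm of $\sum\langle y_j,\xi_j\rangle$ by

$$C\Big\{\sqrt p\Big(\sum|y_j|^2\Big)^{1/2}+p\max|y_j|\Big\}.$$

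Minkowski's inequality gives $\|(\sum|y_j|^2)^{1/2}\|_p\le C\sqrt{pL/m}$. Taking $q=p+\log m$ gives $\|\max|y_j|\|_p\le C\sqrt{qL}/m\le C\sqrt{L/m}$.

(iii) For $k\le p$ we have $\mathbb E|R_i|^k\le(e\epsilon)^kk!$. Expand the $p$th power of the sum over one family. Its expectation is at most $(e\epsilon)^p$ times the $p$th moment of a sum of $K$ independent standard exponentials, which is at most $(K+p)^p$. ∎

Call $B$ *good* if $\mu_B\le\epsilon_0$ and $\sigma_B\le C_0m$, and *bad* otherwise. Here $C_0$ is a large constant, and $\epsilon_0\le1/2$ is a small constant chosen after $C_0$. Lemma 3(i) with $p=cm$ gives

$$Q(B\text{ is bad})\le e^{-cm}.\tag{4}$$

For two models, write

$$D_j=\ell(G_1(S_j),I_j)-\ell(G_0(S_j),I_j),\qquad D=\sum_jD_j .$$

Suppose that $\mathcal L_0\subset\mathcal L_1$ are both correct. Let $\Pi_j$ be the difference of their projections in Lemma 1(iii) at $g=f_j$. It is an orthogonal projection of rank $\Delta$. We have $\ell(1+\delta,1)=r+|\delta|^2/2+O(|\delta|^3)$, so Taylor's theorem gives, for $|\eta_j|\le1/2$,

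$$D_j=\tfrac12|\Pi_j\eta_j|^2-\langle\Pi_j\eta_j,\xi_j\rangle+T_j(\eta_j,\eta_j,\xi_j)+O\{|\eta_j|^3(1+|\xi_j|)\}.\tag{5}$$

Here $T_j$ is a deterministic trilinear form. Both $\Pi_j$ and $T_j$ are bounded Lipschitz functions of $\lambda_j$. Replacing $I_j$ by $S_j$ in (5) and using Lemma 1(ii) gives

$$D_j':=\log\det G_0(S_j)-\log\det G_1(S_j)=\tfrac12|\Pi_j\eta_j|^2+O(|\eta_j|^3).\tag{6}$$

Below, $\sum_{\rm good}$ and $\sum_{\rm bad}$ denote sums over the indices in good and bad blocks.

**Lemma 4.** *For nested correct models and each $\epsilon>0$, there is $c>0$ such that*

$$Q\Big(\Big|\sum\nolimits_{\rm good}D_j-\Delta C_uN/4\Big|>\epsilon N\Big)\le e^{-cN}.$$

*The same holds for $D_j'$, and also if a bounded number of prescribed blocks is omitted.*

*Proof.* Let $Y_B=1_{\{B\text{ good}\}}\sum_{j\in B}D_j$. By (5),

$$|Y_B|\le\Big|\sum_{j\in B}\langle\Pi_j\eta_j,\xi_j\rangle\Big|+C\mu_B^2\sigma_B .$$

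The sum on the right has mean $O(1)$. By (1), (2) and Lemma 3 with $L=m$, we get $\|Y_B\|_p\le Cp$ for $p\le m$. Since $|Y_B|\le Cm$, this holds for all $p$.

For all but a bounded number of blocks, each $j\in B$ satisfies $m/2<j<n/2-m/2$. Then $\eta_j$ is independent of $\xi_j$, so the second and third terms of (5) have mean zero. Also $m\,\mathbb E|\Pi_j\eta_j|^2\to\Delta C_u$ uniformly, and $\mathbb E\mu_B^3\sigma_B=O(m^{-1/2})$. By (4) and the Cauchy–Schwarz inequality, the indicator changes the means of the first three terms by exponentially small amounts. Thus $\mathbb EY_B=\Delta C_u|B|/(2m)+o(1)$.

Now apply Bernstein's inequality in each family. The proof for $D_j'$ is the same, with (6) in place of (5). ∎

**Lemma 5.** *Let $z_1,\dots,z_p$, with $p\le m$, be independent centred circular Gaussian vectors in $\mathbb C^d$, $d\le r$, whose covariances lie between $c$ and $C$. For $q\le d$ and $t\ge1$,*

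$$\Pr\Big\{s_q\Big(m^{-1}\sum z_kz_k^*\Big)\le1/t\Big\}\le C^mt^{-q(p-r)}.$$

*Proof.* We may assume $p>r$. The joint density is at most $C^m$ times that of independent vectors with covariance $C\cdot1$, where $C\ge1$. Shrinking this covariance to $1$ only increases the probability. The matrix $Y=m^{-1}\sum z_kz_k^*$ then has the complex Wishart density

$$\frac{m^{pd}(\det Y)^{p-d}e^{-m\operatorname{tr}Y}}{\pi^{d(d-1)/2}\prod_{i=1}^{d}(p-i)!}\le C^m\Big\{\prod_is_i(Y)e^{-s_i(Y)}\Big\}^{p-d}e^{-d\operatorname{tr}Y}.$$

On the event in question, the product in braces is at most $t^{-q}$. Integrate over $Y>0$. ∎

Every window contains at least $m/2-2$ distinct complex ordinates, each with weight at least $c/m$. Hence

$$Q\{s_1(S_j)\le1/t\}\le C^mt^{-m/2+C},\qquad t\ge1.\tag{7}$$

For nonempty $V\subset\{1,\dots,r\}$, let $x_{j,V}$ and $S_{j,VV}$ denote the corresponding subvector and submatrix. Put $q_{j,V}=x_{j,V}^*(S_{j,VV})^{-1}x_{j,V}$. We omit $V$ when it is the whole set.

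**Lemma 6.** *There are nonnegative functions $Z_{j,V}$ and $a_{j,V}$ of $(x_{k,V})_k$ such that, for all $t\ge1$,*

$$q_{j,V}\le|x_j|^2Z_{j,V}+a_{j,V},\qquad\sum_ja_{j,V}\le Cm,\qquad Q(Z_{j,V}>t)\le C^mt^{-\tau_nm+C}.$$

*Proof.* We drop $V$ from the notation. Suppose that $n$ is even, or that $m/4<j<n/2-m/4$. Then the window contains at least $\tau_nm-C$ distinct complex ordinates. Take $Z_j=1/s_1(S_j)$ and $a_j=0$, and apply Lemma 5.

Now let $n$ be odd and $1\le j\le m/4$. Then $S_j\ge Y_1+Y_2$, where

$$Y_1=\frac cm\sum_{1\le k\le m/4,\ k\ne j}(I_k+\bar I_k),\qquad Y_2=\frac cm\sum_{m/4<k\le m/2}I_k .$$

The matrix $Y_1$ is real, so it has a real unit eigenvector $e$ for $s_1(Y_1)$. Let $v^*S_jv=1$, and write $v=\alpha e+v'$ with $v'\perp e$. Then $|v'|^2\le1/s_2(Y_1)$, where $s_2=\infty$ in dimension one. Since $|e^Tx_j|=|e^T\bar x_j|$,

$$|v^*x_j|\le|v^*\bar x_j|+2|v'||x_j| .$$

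Maximizing over $v$ gives $q_j\le a_j+8|x_j|^2/s_2(Y_1)$, with $a_j=2\bar x_j^*S_j^{-1}\bar x_j$. Also $q_j\le|x_j|^2/s_1(Y_2)$. So we may take

$$Z_j=8/\max\{s_2(Y_1),s_1(Y_2)\}.$$

The two matrices are independent, and deleting the terms $\bar I_k$ only lowers $s_2(Y_1)$. Lemma 5 therefore bounds $Q(Z_j>t)$ by $C^mt^{-2(m/4)-m/4+C}$, as required.

For all these $j$ we also have $S_j\ge(c/m)\sum_{1\le k\le m/4}\bar I_k$. It follows that $\sum_{j\le m/4}a_j\le2rm/c$. The case $j\ge n/2-m/4$ is identical, with distances measured from $n/2$. ∎

**Lemma 7.** *Let $G_0$ and $G_1$ correspond to $E_0$ and to any other graph $E_1$. Put $\kappa'=\kappa$ if $E_1\supsetneq E_0$, and $\kappa'=1$ otherwise. For fixed $\alpha>0$ and $\beta<\gamma\le1$,*

$$Q\Big(\sum\nolimits_{\rm bad}D_j\le-\alpha n^\gamma\Big)\le\exp\{-(\kappa'+o(1))(\gamma-\beta)\tau_nm\log n\}.$$

*Proof.* The following hold outside an event of probability at most $\exp(-cm\log^2n)$.

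- There are at most $\log^2n$ bad blocks. This follows from (4), independence within families and a union bound.
- Every block has $\sigma_B\le m\log^2n$, because $\mathbb Ee^{c\sigma_B}\le e^{Cm}$.
- Every $j$ has $s_1(S_j)\ge\exp(-\log^2n)$, by (7).

When they hold, $\sum_{\rm bad}(1+|x_j|^2)\le Cm\log^4n$, and $|\log\det G_E(S_j)|\le C\log^2n$ for all $j$ and $E$. By Lemma 1(ii), $D_j\ge-C\log^2n-rq_j$. Lemma 6 then yields

$$\sum\nolimits_{\rm bad}D_j\ge-Cm(\log n)^6(1+Z^*),\tag{8}$$

with $Z^*=\max_jZ_j$.

Suppose next that $\kappa'=2$, and let $V_1,\dots,V_s$ be the cliques of $E_0$. Then $x_j^*G_0(S_j)^{-1}x_j=\sum_iq_{j,V_i}$. Since $G_1(S_j)$ agrees with $S_j$ on each $V_i\times V_i$, we have $x_j^*G_1(S_j)^{-1}x_j\ge\max_iq_{j,V_i}$. Hence

$$D_j\ge-C\log^2n-\sum_{i<i'}\min(q_{j,V_i},q_{j,V_{i'}}).$$

So (8) holds with $Z^*=\max_{j,\,i<i'}\min(Z_{j,V_i},Z_{j,V_{i'}})$. The two variables in each minimum are independent, because $f$ is block diagonal.

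In either case, $Q(Z^*>t)\le nC^mt^{-\kappa'\tau_nm+C}$. By (8), the event in the lemma forces $Z^*\ge n^{\gamma-\beta-o(1)}$. This proves the bound. ∎

For the lower bounds we alter one window. Put $j_0=n/2$ if $n$ is even, and $j_0=[m/4]+1$ if $n$ is odd. Then $S_{j_0}$ does not involve $x_{j_0}$. It is a function of the $x_k$ with $k$ in

$$F=\{k:0\le k\le n',\ 0<|k-j_0|\le m/2\},\qquad|F|=\tau_nm+O(1).$$

Fix $e\in\mathbb R^r$, and let $\Phi=\Phi_n$ be real with $\|\Phi\|\le C$ and $\|\Phi^{-1}\|\le n^C$. Define $Q'$ from $Q$ by two changes. For $k\in F$, let $x_k=\Phi z_k$, where the $z_k$ are independent standard Gaussian vectors, real if $k=0$ and complex otherwise. Shift $x_{j_0}$ by $\sqrt m\,e$.

**Lemma 8.** *(i) If $Q'(\mathcal A_n)\to1$, then*

$$-\log Q(\mathcal A_n)\le(1+o(1))\,\tau_nm\log\{1/\det(\Phi\Phi^T)\}+O(m).$$

*(ii) Under $Q'$, $\Phi^{-1}S_{j_0}\Phi^{-T}\to1$ in probability, and $x_{j_0}=\sqrt m\,e+O_p(1)$.*

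*(iii) Let $G_0,G_1$ correspond to $E_0,E_1$, and put $\chi=x_{j_0}^*\{G_1(S_{j_0})^{-1}-G_0(S_{j_0})^{-1}\}x_{j_0}$. With $Q'$-probability tending to one, $D\le\chi+Cn$. If $E_1\supset E_0$, the bound improves to $D\le\chi+C(m+N)$. These constants do not depend on $\Phi$.*

*Proof.* (i) By the formula for Gaussian laws, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q'\|Q)\le\tau_nm\log\{1/\det(\Phi\Phi^T)\}+O(m).$$

Combine this with the entropy inequality $\mathrm{KL}(Q'\|Q)\ge-Q'(\mathcal A_n)\log Q(\mathcal A_n)-\log2$.

(ii) Since $\Phi$ is real, $\Phi^{-1}S_{j_0}\Phi^{-T}$ has mean $1$, and its entries have variance $O(1/m)$. The second claim holds by construction.

(iii) Blocks at distance more than $m$ from $F\cup\{j_0\}$ have the same joint law as under $Q$. By (4), they are all good with probability tending to one. They then contribute at most $C\sum\sigma_B\le Cn$ to $D$. If $E_1\supset E_0$, Lemma 4 improves this to $CN$.

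There remain $O(m)$ indices. For such $j\in F$, the window contains at least $m/2-3$ complex ordinates of the form $\Phi z_k$. For such $j\notin F\cup\{j_0\}$, it contains $m/2$ unaltered complex ordinates, on the side away from $F$. Apply Lemma 5 with a large fixed $t$. With probability tending to one, $S_j\ge c\Phi\Phi^T$ for all $j$ of the first kind, and $S_j\ge c$ for all $j$ of the second kind. Then $q_j\le C|z_j|^2$ or $q_j\le C|x_j|^2$, respectively. By the law of large numbers, these $q_j$ sum to at most $Cm$.

For $j\ne j_0$, the quadratic part of $D_j$ is at most $rq_j$. For $j=j_0$ it is $\chi$. The log-determinant part is nonpositive if $E_1\supset E_0$. In general it is $O(\log n)$ uniformly over these indices, since $s_1(S_j)\ge n^{-C}$ and $\operatorname{tr}S_j\le C$ with probability tending to one. Its total is then $O(m\log n)=o(n)$. ∎

## 7. Proofs of theorems

**Proof of Theorem 1.** Put $L=\lceil m^{3/4}n^{1/8}\rceil$ and $p_0=\lceil N\log n\rceil$. Since $\beta>1/2$,

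$$\frac Lm,\quad\frac{p_0}L,\quad\frac{p_0L}n,\quad\frac n{L^2},\quad\frac{n^{3/2}}{L^2N}\quad\text{are all }O(n^{-c}).\tag{9}$$

Call an event *negligible* if its probability is $O(e^{-KN})$ for every $K$. By (4), the existence of a bad block is negligible, so we may use (5).

*Step 1: a quadratic form.* Regard $A=(A_{jk})$ and $\Pi=\operatorname{diag}(\Pi_j)$ as operators on $\mathcal H^{n'+1}$, and put

$$H=\Pi A+A^T\Pi-A^T\Pi A .$$

Its blocks are $O(1/m)$ and vanish for $|j-k|>m$, so $\|H\|\le C$. Moreover $H\le1$, because $\langle Hy,y\rangle=|\Pi y|^2-|\Pi y-\Pi Ay|^2$.

In each block, divide the indices $0<j<n/2$ into intervals with lengths between $L$ and $2L$, called *cells*. Let $\mathcal V$ be the orthogonal projection that averages over each cell and annihilates the coordinates $0$ and $n/2$. Put $\tilde H=\mathcal VH\mathcal V$. Its spectrum lies in $[-C,1]$.

By (3), $A_{jk}$ is Lipschitz in $(j,k)$ with constant $C/m^2$, apart from jumps of size $O(1/m)$ along a bounded number of lines $j\pm k=\text{const}$. In particular, $\sum_l\|A_{lj}-A_{lj'}\|\le CL/m$ when $j$ and $j'$ share a cell. So for $j$ in a cell, $(H-\tilde H)_{jk}=O(L/m^2)$, except for $O(L)$ values of $k$, where it is $O(1/m)$. Therefore

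$$\sum_k\|(H-\tilde H)_{jk}\|^2\le CL/m^2\quad(0<j<n/2),\qquad\operatorname{tr}(H-\tilde H)^2=o(N).\tag{10}$$

We claim that, outside a negligible event,

$$D=-\tfrac12\operatorname{tr}H-\tfrac12\{\langle\tilde H\xi,\xi\rangle-\operatorname{tr}\tilde H\}+o(N).\tag{11}$$

We have $\mathbb E\langle H\xi,\xi\rangle=\operatorname{tr}H+O(1/m)$ and $\mathbb E\langle\tilde H\xi,\xi\rangle=\operatorname{tr}\tilde H$. By (2) and (5), the rest of the error in (11) is bounded by a sum over blocks of the following four terms. We bound each in $L^p$ for $p\le p_0$.

(a) The rows $j\in B$ of $\langle(H-\tilde H)\xi,\xi\rangle$, after centring, have norm at most $Cp\sqrt{L/m}$. This follows from (10) and Lemma 3(ii).

(b) The bias terms are $\sum_{j\in B}\{|\Pi_jb_j|^2/2+\langle\Pi_jb_j,(A\xi)_j-\xi_j\rangle\}$. By (1) and (2), their norm is at most $Cpn^{-c}$.

(c) The Taylor remainder is at most $C\mu_B^3\sigma_B$, which has norm at most $Cp\sqrt{p/m}$.

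(d) For the trilinear terms, let $j'$ be the first index of the cell containing $j$. Here we treat $n/2$ as a cell by itself. From (3), $\sum_k\|A_{jk}-A_{j'k}\|^2\le CL/m^2$. Using (1) with moment order $4p+\log m$, and (2), we obtain

$$\Big\|\max_{j\in B}|\eta_j-\eta_{j'}|\Big\|_{4p}\le Cn^{-c}\sqrt{p/m}.$$

Replace $T_j(\eta_j,\eta_j,\xi_j)$ by $T_{j'}(\eta_{j'},\eta_{j'},\xi_j)$. The total change in $B$ is at most $C\sigma_B\mu_B(\max|\eta_j-\eta_{j'}|+\mu_BL/n)$, which has norm at most $Cpn^{-c}$. After the replacement, sum the $\xi_j$ within each cell. Hölder's inequality and (1) bound the norm of the result by $C(m/L)(p/m)\sqrt{pL}=Cp\sqrt{p/L}$.

By (9), all four bounds are $O(pn^{-c})$. Lemma 3(iii) and Markov's inequality show that the total error is $O(n^{-c}N\log n)$ outside an event of probability $e^{-p_0}$. This proves (11).

*Step 2: Gaussian replacement.* For a cell $\nu$ of length $l$, put $\zeta_\nu=l^{-1/2}\sum_{j\in\nu}\xi_j$. These independent matrices are orthonormal coordinates of $\mathcal V\xi$. The Wishart density shows that $\zeta_\nu$ has density

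$$c_l\exp\{(l-r)\log\det(1+z/\sqrt l)-\sqrt l\operatorname{tr}z\}$$

on $\{z\in\mathcal H:z>-\sqrt l\}$. Stirling's formula gives $c_l=(2\pi)^{-r^2/2}\{1+O(1/l)\}$. For $|z|\le\sqrt l/2$, the logarithm of the ratio to the standard Gaussian density is therefore $O\{(1+|z|^3)/\sqrt l\}$.

There are $O(n/L)$ cells. By (9), this expansion applies to every cell on the ball $\sum|\zeta_\nu|^2\le Cn/L$. On that ball the joint log density ratio is $O(n^{3/2}/L^2)=o(N)$.

Under either law, $\||\zeta_\nu|^2\|_p\le Cp$ for $p\le p_0$. By Lemma 3(iii) and (9), the complement of the ball is negligible under both laws if $C$ is large. We may thus take $\mathcal V\xi$ in (11) to be a standard Gaussian vector $g$ in the range of $\mathcal V$. This changes probabilities only by factors $e^{o(N)}$ and by negligible terms.

*Step 3: the rate.* This step is the usual calculation for Gaussian Toeplitz forms; compare Bryc and Dembo (1997). Put $v=2w-w*w$ and $h=2\hat u-\hat u^2$. For $2m<j<n/2-2m$ we have $H_{jk}=v_{k-j}\Pi_j+O(1/n)$. Hence, for each fixed $k\ge1$,

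$$\operatorname{tr}H^k=\tfrac n2\,\Delta\,(v^{*k})_0+O(1).$$

Since $w_0=0$, we have $mv_0\to-C_u$. For $k\ge2$, Riemann sums and Fourier inversion give $m(v^{*k})_0\to\int h^k$. Also, for $k\ge2$, (10) and $\operatorname{tr}H^2=O(N)$ give $\operatorname{tr}\tilde H^k=\operatorname{tr}H^k+o(N)$. Thus

$$\frac{\operatorname{tr}H}N\to-\frac{\Delta C_u}2,\qquad\frac{\operatorname{tr}\tilde H^k}N\to\frac\Delta2\int h^k\quad(k\ge2).\tag{12}$$

Let $Z=\{\langle\tilde Hg,g\rangle-\operatorname{tr}\tilde H\}/2$ and $0\le\theta<1$. The function $t\mapsto\{\log(1-\theta t)+\theta t\}/t^2$ is continuous on $[-C,1]$. Approximating it by polynomials and using (12), we obtain

$$\frac1N\log\mathbb Ee^{\theta Z}\to\psi(\theta):=-\frac\Delta4\int\{\log(1-\theta h)+\theta h\}.$$

The function $\psi$ is smooth and strictly convex, with $\psi'(0)=0$. Since $1-h=(1-\hat u)^2=O(x^4)$ near zero, $\psi'(\theta)\to\infty$ as $\theta\uparrow1$. So every $s>0$ is a value of $\psi'$ on $(0,1)$. For such $s$, the theorem of Plachky and Steinebach (1975), the one-sided form of the Gärtner–Ellis theorem, gives

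$$-\frac1N\log\Pr(Z>sN)\to\max_{0\le\theta<1}\{\theta s-\psi(\theta)\}.$$

The limit is positive, finite and continuous in $s$. By (11) and (12), both $\{D\le0\}$ and $\{D<0\}$ correspond to $s=\Delta C_u/4$. Finally, $C_u=\int\hat u^2$ and $\hat u^2+h=2\hat u$, so the limit at this $s$ equals $\Delta J(u)$. ∎

**Proof of Theorem 2.** Part 1 follows from Theorem 1, since there are finitely many $E\supsetneq E_0$ and the smallest value of $\Delta$ is 2. Now let $\beta\le1/2$.

*Upper bounds on $Q(O_n)$.* Fix $E_1\supsetneq E_0$. By Lemma 4, $\sum_{\rm good}D_j\ge cN$ outside an event of probability $e^{-cN}$. If $\beta=1/2$, then (4) gives

$$Q(D\le0)\le e^{-cN}+Ne^{-cm}\le e^{-c'\sqrt n}.$$

If $\beta<1/2$, then $m\log n=o(N)$, and Lemma 7 with $\gamma=1-\beta$ gives the required bound.

*Lower bounds.* Let $e_1,\dots,e_r$ be the coordinate vectors. We choose non-adjacent vertices $a,b$, a set $V$ of $\kappa$ vertices, a vector $e$ supported on $V$, and a matrix $R>0$. In both cases $E_1=E_0\cup\{\{a,b\}\}$.

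If $\kappa=2$, take any non-adjacent $a,b$. Put $V=\{a,b\}$ and $e=e_a+e_b$. Let $R$ be the identity, except that $R_{ab}=R_{ba}=1/2$. Lemma 1(i) gives $G_1(R)=R$ and $G_0(R)=1$. Therefore

$$e^T\{G_1(R)^{-1}-G_0(R)^{-1}\}e=\tfrac43-2<0 .$$

If $\kappa=1$, take non-adjacent $a,b$ with a common neighbour $d$. Put $V=\{d\}$ and $e=e_d$. Let $R$ be the identity, except that its off-diagonal entries within $\{a,b,d\}$ equal $1/2$. Then $G_1(R)=R$. The matrix $G_0(R)$ is obtained by changing $R_{ab}$ and $R_{ba}$ to $1/4$, since this makes the $(a,b)$ entry of the inverse vanish. Therefore

$$e^T\{G_1(R)^{-1}-G_0(R)^{-1}\}e=\tfrac32-\tfrac53<0 .$$

In either case, call this value $-\alpha$. For $0<\epsilon\le1$, let $\Phi_\epsilon$ be diagonal, with entries $\sqrt\epsilon$ on $V$ and $1$ elsewhere. Apply Lemma 8 with $\Phi=\Phi_\epsilon R^{1/2}$. In $Q'$-probability,

$$\Phi_\epsilon^{-1}S_{j_0}\Phi_\epsilon^{-1}\to R,\qquad\sqrt{\epsilon/m}\,\Phi_\epsilon^{-1}x_{j_0}\to e .$$

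Diagonal equivariance and continuity of $G_0$ and $G_1$ give $\chi=-\{\alpha+o_p(1)\}m/\epsilon$.

Take $\epsilon=c/(1+N/m)$ with $c$ small. Lemma 8(iii) shows that $Q'(D<0)\to1$. Since $\det(\Phi\Phi^T)=\epsilon^\kappa\det R$, Lemma 8(i) gives

$$-\log Q(D<0)\le(1+o(1))\,\kappa\tau_nm\log(1+N/m)+O(m).$$

For $\beta=1/2$ this is $O(\sqrt n)$. For $\beta<1/2$ it is $(1+o(1))\kappa(1-2\beta)\tau_nm\log n$. ∎

**Proof of Theorem 3.** *Upper bound on $Q(U_n)$.* Fix $E_1\not\supseteq E_0$. The function

$$\phi(\lambda)=\ell\big(G_1(f(\lambda)),f(\lambda)\big)-\ell\big(f(\lambda),f(\lambda)\big)=\log\frac{\det G_1(f(\lambda))}{\det f(\lambda)}$$

is continuous, even, nonnegative and not identically zero. So $\sum_j\phi(\lambda_j)\ge5\alpha n$ for some $\alpha>0$.

The variables $D_j^\circ=\ell(G_1(f_j),I_j)-\ell(f_j,I_j)$ are independent, with means $\phi(\lambda_j)$. By Bernstein's inequality, $\sum D_j^\circ\ge4\alpha n$ outside an event of probability $e^{-cn}$.

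In good blocks, $|D_j-D_j^\circ|\le C\epsilon_0(1+|\xi_j|)$. These errors total at most $\alpha n$ if $\epsilon_0$ is small. By the first paragraph of the proof of Lemma 7, $\sum_{\rm bad}|D_j^\circ|\le Cm\log^4n\le\alpha n$ outside an event of probability $\exp(-cm\log^2n)$. Outside these two events,

$$D\ge2\alpha n+\sum\nolimits_{\rm bad}D_j .$$

Lemma 7 with $\gamma=1$ gives the required bound.

*Lower bound.* Take $\{a,b\}\in E_0$, and let $E_1$ be the empty graph. Apply Lemma 8 with

$$e=e_a-e_b,\qquad\Phi\Phi^T=1+(1-\epsilon)(e_ae_b^T+e_be_a^T),\qquad\epsilon=cm/n .$$

Write $S=S_{j_0}$ and $x=x_{j_0}$. The matrix $G_0(S)$ agrees with $S$ on $\{a,b\}\times\{a,b\}$, and $e^T\Phi\Phi^Te=2\epsilon$. By the Cauchy–Schwarz inequality and Lemma 8(ii),

$$x^*G_0(S)^{-1}x\ge\frac{|e^Tx|^2}{e^TSe}=\{2+o_p(1)\}\frac m\epsilon .$$

On the other hand, $G_1(S)$ is the diagonal part of $S$, so $x^*G_1(S)^{-1}x=\{2+o_p(1)\}m$. For small $c$, Lemma 8(iii) gives $Q'(D<0)\to1$. Since $\det(\Phi\Phi^T)\asymp m/n$, Lemma 8(i) yields

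$$-\log Q(D<0)\le(1+o(1))(1-\beta)\tau_nm\log n .\qquad∎$$

**Proof of Theorem 4.** Put $d_j=\sum_a\log S_{j,aa}-\log\det S_j\ge0$. By Lemma 1, $d_j$ bounds $|\log\det G_E(S_j)-\log\det G_{E'}(S_j)|$ for any two graphs. Moreover,

$$d_j\le\operatorname{tr}S_j+r\log^+\{1/s_1(S_j)\}.$$

By (7) and the bound $\mathbb Ee^{cm\operatorname{tr}S_j}\le C^m$, we have $\mathbb Ee^{cmd_j}\le C^m$ for small $c$.

Let $W_B=1_{\{B\text{ bad}\}}\sum_{j\in B}(1+d_j)$. Hölder's inequality gives $\mathbb Ee^{\theta_0W_B}\le e^{Cm}$ for some $\theta_0>0$. A second application, with (4), gives for small fixed $\theta>0$

$$\mathbb Ee^{\theta W_B}\le1+e^{Cm\theta/\theta_0}e^{-cm(1-\theta/\theta_0)}\le1+e^{-cm/2}.$$

By independence within families, $W=\sum_BW_B$ satisfies $Q(W>t)\le Ce^{-ct}$ for all $t>0$.

Let $E_1\supsetneq E_0$ and $\Delta=2|E_1\setminus E_0|$. Then

$$\mathrm{PL}(E_1)-\mathrm{PL}(E_0)\ge\Delta C_uN/2-\sum\nolimits_{\rm good}D_j'-W .$$

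By Lemma 4, this is positive outside an event of probability $Ce^{-cN}$.

Now let $E_1\not\supseteq E_0$. With $\phi$ and $\alpha$ as in the preceding proof, and $\epsilon_0$ small,

$$\mathrm{PL}(E_1)-\mathrm{PL}(E_0)\ge\sum_j\phi(\lambda_j)-C\epsilon_0n-CW-CN\ge\alpha n-CW .$$

This is positive outside an event of probability $Ce^{-cn}$. Summing over the finitely many graphs completes the proof. ∎
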